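# Sharp residual orders of frozen-time models and activated Zhang dynamics for smooth time-varying optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Methods that see only the current sample of a time-varying optimization problem are usually regarded as limited to an $O(\tau)$ residual error, where $\tau$ is the sampling gap. We determine the true limit for strongly convex problems whose gradient has $p\ge2$ bounded derivatives. Among deterministic translation-equivariant methods that use only the current iterate and the current sample, the optimal worst-case steady-state residual is $\Theta(\tau^{1+\beta_{p-1}})$, where $\beta_s$ solves $\beta=\int_\beta^s \mathrm dz/(\lceil z\rceil+1)$. This order is $4/3$ for $p=2$, exceeds $2$ from $p=7$ on, and grows like $\ln p$. For $p=2$, it is attained locally by one Newton step per sample with an elementwise activation function. For the discrete-time Zhang dynamics of Jin and Zhang with $p=3$, the best local order over all activation functions is exactly $7/3$. The optimal activations depend on $\tau$ and on the smoothness bounds. Elementwise activations that are monotone or continuous give no gain in order.

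**Keywords** Time-varying nonlinear optimization · Zhang dynamics · Activation function · Lower bound · Entropy

## 1 Introduction

In real-time varying nonlinear optimization (RTVNO), the solution for the next sampling instant has to be computed before the objective at that instant is known. Accuracy is measured by the maximum steady-state residual error (MSSRE) as a function of the sampling gap $\tau$.

Jin and Zhang [1] proved an $O(\tau^2)$ MSSRE for their discrete-time Zhang dynamics (DTZD), which estimates a time derivative from two samples. They obtained $O(\tau)$ for Newton-Raphson iteration (NRI) and for any static solver that returns the minimizer of the current sample. They also inserted nonlinear activation functions into DTZD and observed slightly smaller errors. This raises two questions. How accurate can a method be with neither time derivatives nor stored history? How much can an activation function gain?

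Popkov [2] proved an $O(\tau)$ bound for gradient descent without prediction. Madden et al. [3] gave tight bounds for first-order methods when only the drift per step is bounded. Higher orders are known for methods that use time derivatives or past data, including $O(\tau^2)$ in [4], $O(\tau^3)$ in [5] and $O(\tau^p)$ from $p$ stored solutions in [6]. Bianchin and Van Scoy [7] showed that smooth algorithms need an internal model of the time variation to track exactly. To our knowledge, no order above one was known without time derivatives or stored history, and no activation function was known to raise the order of DTZD.

We answer the first question at every smoothness level $p\ge2$, for deterministic translation-equivariant methods on strongly convex problems. For the second, we prove a lower bound for all activation functions and all $p\ge3$. It is attained locally on general problems when $p=3$, and on quadratics with constant Hessian for every $p\ge3$.

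The construction stores information in the digits of the residual error. Signaling through the controlled state goes back to Witsenhausen [8]. Treating signals as layers of digits is used in network information theory [9] and in decentralized control [10]. The difficulty here is that the unknown motion of the minimizer is much larger than the residual, and so disturbs all of its digits at every step. The lower bound applies the concavity of block entropy [11] at successive resolutions.

Section 2 defines the problems and models, and Section 3 constructs the activation function. Section 4 proves the upper and lower bounds. Section 5 compares the resulting orders, and Section 6 concludes.

## 2 Problem formulation and discrete-time models

This section fixes the problem class and reduces two families of models to one error equation.

### 2.1 Problem formulation

Consider
$$\min_{\mathbf x\in\mathbb R^n} f(\mathbf x,t),\qquad t\ge0,$$
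with gradient $\mathbf g=\partial f/\partial\mathbf x$, Hessian $H$ and minimizer $\mathbf x^*(t)$. Fix $0<\mu\le1\le L$ and an integer $p\ge2$. The class $\mathcal P_p$ consists of the problems such that

- $\mathbf g$ is $C^p$ in $(\mathbf x,t)$ and $H\succeq\mu I$;
- all partial derivatives of orders $1,\dots,p$ of the components of $\mathbf g$ are bounded in absolute value by $L$ on the tube $\|\mathbf x-\mathbf x^*(t)\|_2\le1$.

By the implicit function theorem, the derivatives of $\mathbf x^*$ of orders $1,\dots,p$ are bounded uniformly over $\mathcal P_p$.

Let $t_k=k\tau$. The MSSRE of a sequence $\mathbf x_k$ is $\limsup_{k\to\infty}\|\mathbf g(\mathbf x_k,t_k)\|_2$. We write $\Delta w_k=w_{k+1}-w_k$, and $[y]=\lfloor y+1/2\rfloor$ for the nearest integer. Unless stated otherwise, positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $n,p,\mu,L$. Throughout, $\tau$ is sufficiently small in terms of these parameters. Models may depend on these parameters and on $\tau$.

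### 2.2 Frozen-time and activated models

A *frozen-time model* is a deterministic iteration
$$\mathbf x_{k+1}=\mathcal M_k\big(\mathbf x_k,f(\cdot,t_k)\big)\tag{1}$$
that is translation-equivariant:
$$\mathcal M_k(\mathbf x+\mathbf a,\,f_0(\cdot-\mathbf a))=\mathcal M_k(\mathbf x,f_0)+\mathbf a$$
for every objective $f_0$ and every $\mathbf a\in\mathbb R^n$. No continuity or limit on computation is imposed. Examples are any number of gradient, Newton, conjugate gradient or quasi-Newton iterations restarted from $\mathbf x_k$. Equivariance excludes the use of the absolute coordinates of $\mathbf x_k$ as a noise-free memory.

The *activated models*, for $q\in\{1,2\}$ and $k\ge q-1$, are
$$\mathbf x_{k+1}=\mathbf x_k-H^{-1}(\mathbf x_k,t_k)\Big(\Phi(\mathbf g(\mathbf x_k,t_k))+(q-1)\big(\mathbf g(\mathbf x_k,t_k)-\mathbf g(\mathbf x_k,t_{k-1})\big)\Big).\tag{2}$$
For $q=1$, this is NRI with an activation, and it is a frozen-time model. For $q=2$, it is DTZD model (15) of [1], with the step-size absorbed into $\Phi$. We call $\Phi$ *elementwise* if it applies one scalar function $\phi$ to every component.

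### 2.3 Error equation and exponent

For the test problem
$$f(\mathbf x,t)=\tfrac12\|\mathbf x-\mathbf r(t)\|_2^2,\tag{3}$$
put $\mathbf r_k=\mathbf r(t_k)$. The residual $\mathbf e_k=\mathbf x_k-\mathbf r_k$ satisfies
$$\mathbf e_{k+1}=G_k(\mathbf e_k)-\Delta^q\mathbf r_{k+1-q}.\tag{4}$$
For model (1), equivariance gives (4) with $q=1$ and $G_k(\mathbf e)=\mathcal M_k(\mathbf e,\frac12\|\cdot\|_2^2)$. For model (2), substitution gives $G_k(\mathbf e)=\mathbf e-\Phi(\mathbf e)$.

For an integer $s\ge1$, let $\beta_s\in(0,s)$ solve
$$\beta=\int_\beta^s\frac{\mathrm dz}{\lceil z\rceil+1}.\tag{5}$$
There is exactly one solution, since the left side increases from zero and the right side decreases to zero.

## 3 Design of the activation function

Given $s\ge1$, $V>0$ and $N\ge1$, we construct a map $F:\mathbb R\to\mathbb R$ for the scalar recursion
$$e_{k+1}=F(e_k)+w_k,\qquad |\Delta^iw_k|\le VN^{-i}\quad(0\le i\le s,\ k\ge0).\tag{6}$$

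A decimal example conveys the idea. Let $w_k=473$ for all $k$. The state $43$ lists the first and last digits of $w_k$. Setting $F(43)=-403+4$ produces the state $74$, which lists the middle and first digits. Setting $F(74)=-470+40$ produces $43$ again. With one extra bit to distinguish the two phases, the same rule confines the state to two digits for every constant three-digit disturbance. The general construction also handles drift, carries and initialization.

By scaling, we may take $V=N^s$. In this section and in Theorem 1, constants depend only on $s$.

### 3.1 Registers and slots

Put $\beta=\beta_s$, $\ell=\lceil\beta\rceil$, $K=2^{s+2}$ and $P=(s+2)!$. Let $\sigma_\ell=\ell-\beta$, and $\sigma_m=1$ for $\ell<m\le s$. By (5),
$$\sum_{m=\ell}^s\sigma_m=s-\beta,\qquad \sum_{m=\ell}^s\frac{\sigma_m}{m+1}=\beta.$$
Let $M_m$ be the least power of the $m$th prime that is at least $KN^{\sigma_m/(m+1)}$, and let $M=\prod_{m=\ell}^sM_m$.

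For $m=s,s-1,\dots,\ell$, in this order, list $m+1$ *registers of class $m$*. Number all the registers consecutively by $j=1,\dots,R$. Put $B_0=1$, and $B_j=KM_mB_{j-1}$ if register $j$ has class $m$. In state $e$, the content of register $j$ is $e/B_j$ modulo $1$. With $E=B_R$, we have
$$KN^\beta\le M\le CN^\beta,\qquad N^{s-\beta}\le E\le CN^{s-\beta},\qquad B_{j-1}\ge N^{s-m}\ \text{ for $j$ of class } m.\tag{7}$$

Let $\Lambda=3PKE+EM+N^s$. Define $2P$ disjoint closed intervals, called *slots*, with labels $\lambda$ and centers $o_\lambda$:

- for $0\le\lambda<P$, a *wide* slot with $o_\lambda=3\Lambda(\lambda+1)$ and half-width $\Lambda$;
- for $P\le\lambda<2P$, a *narrow* slot with $o_\lambda=3KE(\lambda-P)$ and half-width $KE$.

The successor of label $\lambda$ is $\lambda'=\lambda+1$, except that $(2P-1)'=P$.

At label $\lambda$, register $j$ of class $m$ has *age* $(\lambda+j)\bmod(m+1)$. Each class has exactly one register of each age. Since $m+1$ divides $P$, passing to the successor increases the age by one modulo $m+1$.

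### 3.2 The map $F$

Define
$$b_d=(-1)^{d+1}\binom{\ell}{d}\quad(d\ge1),\qquad c_{m,i}=(-1)^{m-i}\binom mi\quad(0\le i\le m),\qquad c_{m,-1}=0.$$
If $e$ lies in no slot, set $F(e)=o_0$. If $e$ lies in slot $\lambda$, proceed as follows.

1) Put $\nu=[(e-o_\lambda)/E]$. By the Chinese remainder theorem, there is a unique integer $Y\in(-M/2,M/2]$ such that
$$Y\equiv[M_me/B_j]+b_1\nu\pmod{M_m}$$
for each class $m$ and its register $j$ of age zero. The number $EY$ will serve as the prediction of the disturbance.

2) For each register $j$, of class $m$ and age $i$, put
$$a_j=b_{m+1-i}Y+b_{m+2-i}\nu,\qquad \theta_j=\frac1{c_{m,i}}\Big(c_{m,i-1}\frac e{B_j}+\frac{a_j}{M_m}\Big).$$

3) Starting from $u_0=0$, put
$$u_j=u_{j-1}+B_{j-1}\Big[\frac{B_j\theta_j-u_{j-1}}{B_{j-1}}\Big],\qquad F(e)=u_R+E\Big[\frac{o_{\lambda'}-EY-u_R}{E}\Big].$$

We have $|u_j-B_j\theta_j|\le B_{j-1}/2$, and all later increments are multiples of $B_j$. Hence
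$$\operatorname{dist}\Big(\frac{F(e)}{B_j}-\theta_j,\ \mathbb Z\Big)\le\frac1{2KM_m},\qquad |F(e)-o_{\lambda'}+EY|\le\frac E2.\tag{8}$$

## 4 Theoretical analyses and results

Theorems 1–3 give the upper bounds, and Theorems 4 and 5 give the lower bounds.

**Theorem 1** *The map $F$ satisfies $|F|\le CV$. For every $e_0\in\mathbb R$ and every disturbance satisfying (6), the bound $|e_k|\le CVN^{-\beta_s}$ holds for all but at most $2(s+2)!+1$ indices $k$.*

*Proof* Take $V=N^s$. The bound on $F$ follows from (7) and (8). When $e_k$ lies in a slot, denote the associated quantities by $\lambda_k,\nu_k,Y_k$. By (8),
$$|e_{k+1}-o_{\lambda_k'}-(w_k-EY_k)|\le E/2.\tag{9}$$
Call step $k$ *regular* if $e_k$ lies in a slot and $e_{k+1}$ lies in its successor. For a regular step, (9) gives
$$|E(Y_k+\nu_{k+1})-w_k|\le E.\tag{10}$$

Since $|w_k-EY_k|\le N^s+EM/2$, a step whose successor slot is wide is always regular. A step whose successor slot is narrow ends in $[-\Lambda,\Lambda]$, and therefore never ends in a wide slot.

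We claim that step $k$ is regular whenever the preceding $s+1$ steps are regular. Fix a class $m$, and let $j$ be its register of age zero at time $k$. Put $k_0=k-m-1$, so that this register has age $i$ at time $k_0+i$. Let $a^{(i)}$ be the value of $a_j$ at that time. For $0\le i\le m$, the definition of $\theta_j$ and (8) give
$$c_{m,i}\frac{e_{k_0+i+1}}{B_j}\equiv c_{m,i-1}\frac{e_{k_0+i}}{B_j}+\frac{a^{(i)}}{M_m}+c_{m,i}\Big(\frac{w_{k_0+i}}{B_j}+\delta_i\Big)\pmod1,$$
where $|\delta_i|\le1/(2KM_m)$. Summing over $i$ yields
$$\frac{e_k}{B_j}\equiv\frac1{M_m}\sum_{i=0}^ma^{(i)}+\frac{\Delta^mw_{k_0}}{B_j}+\sum_{i=0}^mc_{m,i}\delta_i\pmod1.$$
By (6) and (7), the last two terms have total magnitude at most
$$\frac{1+2^{m-1}}{KM_m}<\frac1{2M_m}.$$
Thus $[M_me_k/B_j]\equiv\sum_ia^{(i)}\pmod{M_m}$. Since $b_d=0$ for $d>\ell$, and $\ell\le m$, it follows that
$$Y_k\equiv b_1\nu_k+\sum_{d=1}^{m+1}(b_dY_{k-d}+b_{d+1}\nu_{k-d})=\sum_{d=1}^{\ell}b_d(Y_{k-d}+\nu_{k-d+1})=:Z\pmod{M_m}.$$
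This holds for every class, so $Y_k\equiv Z\pmod M$.

The identity $w_k-\sum_{d=1}^\ell b_dw_{k-d}=\Delta^\ell w_{k-\ell}$ and (10) give
$$|EZ-w_k|\le(2^\ell-1)E+N^{s-\ell}\le2^\ell E.$$
Consequently $|Z|\le N^\beta+2^\ell<M/2$, and so $Y_k=Z$. Now (9) gives $|e_{k+1}-o_{\lambda'_k}|\le KE$, which proves the claim.

If the orbit ever lies in no slot, it next enters slot $0$ and makes $P-1\ge s+1$ regular steps. By the claim, all further steps are regular. Thus, after $P$ indices in wide slots, the orbit stays in narrow slots forever. Before such a restart, or if none occurs, only the first $P$ indices can lie in wide slots. Hence at most $2P+1$ indices lie outside the narrow slots. At all other indices, $|e_k|\le3PKE\le CN^{s-\beta}$. □

Theorem 1 holds for every admissible sequence $w_k$. It therefore also applies when $w_k$ depends on the iterates.

**Theorem 2** *For every $p\ge2$, there is a frozen-time model with MSSRE $O(\tau^{1+\beta_{p-1}})$ on $\mathcal P_p$ from every initial point. After the first sample, it needs $\lfloor\log_2p\rfloor+1$ Newton steps and $n$ evaluations of $F$ per sample.*

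*Proof* Starting from $\mathbf x_k$, use a translation-equivariant static solver to find $\mathbf y_k$ with $\|\mathbf y_k-\mathbf x^*(t_k)\|_2\le\tau^p$. For example, run steepest descent with exact line search until the gradient norm is at most $\mu\tau^p$. Set
$$\mathbf x_{k+1}=\mathbf y_k+F(\mathbf x_k-\mathbf y_k),\tag{11}$$
with $F$ applied elementwise. This is a frozen-time model.

The vector $\mathbf e_k=\mathbf x_k-\mathbf y_k$ satisfies $\mathbf e_{k+1}=F(\mathbf e_k)-\Delta\mathbf y_k$. Let $A$ bound the derivatives of $\mathbf x^*$ of orders $1,\dots,p$ over the class. Then
$$\|\Delta^{i+1}\mathbf y_k\|_\infty\le(A+2^p)\tau^{i+1},\qquad0\le i\le p-1.$$
Apply Theorem 1 with $s=p-1$, $V=(A+2^p)\tau$ and $N=1/\tau$. It gives $\|\mathbf x_k-\mathbf x^*(t_k)\|_2=O(\tau^{1+\beta_{p-1}})$ for all large $k$. The same bound follows for the residual.

Finally, $|F|\le CV$ implies $\|\mathbf x_k-\mathbf x^*(t_k)\|_2=O(\tau)$ for every $k\ge1$. From such a point, $j$ Newton steps give error $O(\tau^{2^j})$, which is at most $\tau^p$ when $2^j>p$. □

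**Theorem 3** *Let $q\in\{1,2\}$. Consider model (2) with the elementwise activation $\phi(e)=e-F(e)$, for suitable parameters of $F$.*

1) *There is a constant $\rho>0$ such that the MSSRE on $\mathcal P_{q+1}$ is $O(\tau^{q+1/3})$ whenever the starting residual has norm at most $\rho$.*

2) *For every $p>q$, the MSSRE is $O(\tau^{q+\beta_{p-q}})$ from every starting point on the problems in $\mathcal P_p$ with constant Hessian.*

*Proof* Put $\mathbf e_k=\mathbf g(\mathbf x_k,t_k)$ and $\mathbf w_k=\mathbf e_{k+1}-F(\mathbf e_k)$.

1) Evaluating derivatives at $(\mathbf x^*(t),t)$, define
$$\mathbf a(t)=\begin{cases}\mathbf g_t,&q=1,\\ \frac12\mathbf g_{tt}+\frac12D^2\mathbf g\big((\dot{\mathbf x}^*,1),(\dot{\mathbf x}^*,1)\big),&q=2,\end{cases}$$
where $D^2$ is the second derivative in $(\mathbf x,t)$. Uniformly over $\mathcal P_{q+1}$, this function is Lipschitz and bounded by a constant $A$. Take $s=1$ and $V=(A+1)\tau^q$. The next estimates use only $|F|\le CV$, so their constants do not depend on $N$.

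Suppose that $\|\mathbf e_k\|_2\le\rho$. Strong convexity gives $\|\mathbf x_k-\mathbf x^*(t_k)\|_2\le\|\mathbf e_k\|_2/\mu$, and (2) gives $\Delta\mathbf x_k=O(\|\mathbf e_k\|_2+\tau)$. For small $\rho$, Taylor expansion therefore takes place inside the tube and gives
$$\|\mathbf e_{k+1}\|_2\le C(\tau^q+\|\mathbf e_k\|_2^2).$$
Choose $\rho\le1/(2C)$. Then the residual norm remains at most $\rho$, and it is $O(\tau^q)$ from some index on. Consider only such indices.

For $q=1$, expansion gives $\mathbf w_k=\tau\mathbf g_t(\mathbf x_k,t_k)+O(\tau^2)$. For $q=2$, the backward difference in (2) equals $\tau\mathbf g_t-\frac12\tau^2\mathbf g_{tt}+O(\tau^3)$, with derivatives at $(\mathbf x_k,t_k)$. Hence $\Delta\mathbf x_k=\tau\dot{\mathbf x}^*(t_k)+O(\tau^2)$ and
$$\mathbf w_k=\tfrac12\tau^2\mathbf g_{tt}+\tfrac12D^2\mathbf g\big((\Delta\mathbf x_k,\tau),(\Delta\mathbf x_k,\tau)\big)+O(\tau^3).$$
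In both cases, $\mathbf w_k=\tau^q\mathbf a(t_k)+O(\tau^{q+1})$. Thus $\|\mathbf w_k\|_\infty\le V$ and $\|\Delta\mathbf w_k\|_\infty\le C'\tau^{q+1}$ for a constant $C'$. Choose $N=1/(C'\tau)$ and apply Theorem 1, noting that $\beta_1=1/3$.

2) Here $\mathbf g=H\mathbf x-\mathbf b(t)$, and $\mathbf w_k=-\Delta^q\mathbf b_{k+1-q}$ exactly, where $\mathbf b_k=\mathbf b(t_k)$. Apply Theorem 1 with $s=p-q$, $V=L\tau^q$ and $N=1/\tau$. □

The next theorem shows that none of these orders can be improved, even by a logarithmic factor.

**Theorem 4** *Let $q\in\{1,2\}$ and $p>q$. For any maps $G_k:\mathbb R^n\to\mathbb R^n$ and any starting residual, there is a smooth path $\mathbf r$, vanishing on $[0,1]$ and satisfying $\|\mathbf r^{(i)}(t)\|_\infty\le1$ for $0\le i\le p$, such that (4) gives*
$$\limsup_{k\to\infty}\|\mathbf e_k\|_\infty\ge c\,\tau^{q+\beta_{p-q}}.$$
*Consequently, the worst-case MSSRE on $\mathcal P_p$ is at least $c\tau^{1+\beta_{p-1}}$ for every frozen-time model. For $p\ge3$, it is at least $c\tau^{2+\beta_{p-2}}$ for DTZD with any activation.*

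*Proof* Put $s=p-q$ and $\beta=\beta_s$. We construct an episode of bounded duration that starts and ends with $\mathbf r=0$ and forces one large residual, whatever the state at its start. Concatenating such episodes, separated by intervals of length at least one on which $\mathbf r=0$, proves the theorem. Shift the time index so that the episode starts at $k=0$.

1) *A random path.* Let $\mathbf a_0,\dots,\mathbf a_{s-1}$ be independent and uniform on $[0,1]^n$. Define
$$\boldsymbol\pi(t)=\sum_{i=0}^{s-1}\mathbf a_i\tau^{q+i}\binom{t/\tau+q-1}{q+i},\qquad \mathbf v_k=\sum_{i=0}^{s-1}\mathbf a_i\tau^i\binom ki.$$
The polynomial $\boldsymbol\pi$ and its derivatives are uniformly bounded on $[0,5]$. Its samples satisfy $\Delta^q\boldsymbol\pi_{k+1-q}=\tau^q\mathbf v_k$.

Fix a smooth function $\chi$ supported in $(0,5)$ and equal to $1$ on $[1,4]$. Fix a smooth function $\psi$ supported in $(-\frac12,\frac12)$ with $\psi(0)=1$. Set
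$$\mathbf r(t)=\eta\Big(\chi(t)\boldsymbol\pi(t)+\tau^p\sum_{0<t_k\le5}\boldsymbol\xi_k\,\psi(t/\tau-k)\Big),\qquad\boldsymbol\xi_k\in[0,1]^n.\tag{12}$$
For a small constant $\eta>0$, every such path satisfies the derivative bounds.

In (4), $\mathbf e_k$ equals $-\mathbf r_k$ plus a quantity determined by earlier samples. We can therefore choose $\boldsymbol\xi_k\in[0,1)^n$ successively so that $\mathbf e_k\in\eta\tau^p\mathbb Z^n$. Each $G_k$ is then evaluated on a countable set, so the $\mathbf e_k$ are measurable. For $t_k\in[3/2,7/2]$,
$$\mathbf e_{k+1}=G_k(\mathbf e_k)-\eta\tau^q\big(\mathbf v_k+O(\tau^s)\big).\tag{13}$$

Suppose that $\|\mathbf e_k\|_\infty\le\varepsilon\le\tau^{q+\beta}$ throughout the episode, for every choice of the $\mathbf a_i$. It suffices to prove $\varepsilon\ge c\tau^{q+\beta}$. With $\mathsf S$ denoting Shannon entropy, the lattice constraint gives
$$\mathsf S(\mathbf e_k)\le n\ln\Big(1+\frac{2\varepsilon}{\eta\tau^p}\Big)=O(\ln(1/\tau)).\tag{14}$$

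2) *Information at each resolution.* For $0\le z\le s$, define
$$Q_k(z)=\big(\lfloor\tau^{-z}\Delta^i\mathbf v_k\rfloor\big)_{0\le i<z},$$
with componentwise rounding. In particular, $Q_k(0)$ is empty.

The vector $(\tau^{-i}\Delta^i\mathbf v_k)_{0\le i<s}$ is the image of $(\mathbf a_i)$ under a triangular matrix with unit diagonal and bounded entries. Its marginals therefore have bounded support and bounded density. The variable $Q_k(z)$ quantizes its $i$th block with mesh $\tau^{z-i}$, so
$$\mathsf S(Q_k(z))=n\ln\frac1\tau\sum_{0\le i<z}(z-i)+O(1)=n\ln\frac1\tau\int_0^z\lceil y\rceil\,\mathrm dy+O(1).\tag{15}$$

Say that $X$ *nearly determines* $X'$ if each value of $X$ is compatible with at most $C$ values of $X'$. This implies $\mathsf S(X'\mid X)=O(1)$. We need two such relations for $t_k\in[2,3]$.

First, $Q_k(z)$ and $Q_{k+1}(z)$ nearly determine each other. Indeed, $Q_k(z)$ locates every $\Delta^i\mathbf v_k$ within $O(\tau^z)$, because the differences with $i\ge z$ are themselves $O(\tau^z)$. The differences at $k$ and at $k+1$ are related by a fixed invertible matrix.

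Second, the block $(\mathbf e_k,\dots,\mathbf e_{k+m-1})$ nearly determines $Q_k(z)$ whenever $m\ge m(z)$, where
$$m(z)=\begin{cases}\lceil z\rceil,&z\le\beta,\\ \lceil z\rceil+1,&z>\beta.\end{cases}$$
To see this, note that $Q_k(z)$ involves only $\mathbf v_k,\dots,\mathbf v_{k+\lceil z\rceil-1}$. By (13), the pair $(\mathbf e_j,\mathbf e_{j+1})$ locates $\mathbf v_j$ within $O(\tau^s)$. Since $\|\mathbf e_{j+1}\|_\infty\le\tau^{q+\beta}$, the state $\mathbf e_j$ alone locates $\mathbf v_j$ within $O(\tau^\beta)$.

3) *Comparison of block lengths.* For $0\le m\le s+1$, let $h_m(z)$ be the average of
$$\mathsf S\big(\mathbf e_k,\dots,\mathbf e_{k+m-1}\mid Q_k(z)\big)$$
over the indices with $t_k\in[2,3]$. Thus $h_0=0$.

Apply submodularity of entropy, conditionally on $Q_k(z)$, to the two blocks of length $m$ starting at $k$ and $k+1$. Replacing $Q_k(z)$ by $Q_{k+1}(z)$ changes a conditional entropy by $O(1)$. By (14), shifting the averaging range by one index costs $O(\tau\ln(1/\tau))$. Hence
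$$h_{m+1}(z)+h_{m-1}(z)\le2h_m(z)+O(1),\qquad1\le m\le s.$$
The increments in $m$ are therefore nonincreasing up to $O(1)$, which gives
$$\frac{h_m(z)}m\ge\frac{h_{m'}(z)}{m'}-O(1),\qquad1\le m\le m'\le s+1.\tag{16}$$

If $z<z'$ and $m\ge m(z')$, a block $X$ of length $m$ nearly determines both $Q_k(z)$ and $Q_k(z')$. The identity $\mathsf S(X\mid Q)=\mathsf S(X)-\mathsf S(Q)+\mathsf S(Q\mid X)$ and (15) then give
$$h_m(z)=h_m(z')+n\ln\frac1\tau\int_z^{z'}\lceil y\rceil\,\mathrm dy+O(1).\tag{17}$$

4) *Summation over resolutions.* Partition $[0,s]$ at the integers and at $\beta$. The function $m(y)$ is nondecreasing, is constant on each piece $(z,z']$, and equals $1$ on the first piece. On each piece, apply (17) with $m=m(z')$ and divide by $m$. Between pieces, apply (16). Dropping the final nonnegative entropy leaves
$$h_1(0)\ge n\ln\frac1\tau\int_0^s\frac{\lceil y\rceil}{m(y)}\,\mathrm dy-O(1).$$
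By (5), the integral equals
$$s-\int_\beta^s\frac{\mathrm dy}{\lceil y\rceil+1}=s-\beta.$$
Comparison with (14) yields $1+2\varepsilon/(\eta\tau^p)\ge c\tau^{\beta-s}$. Since $\beta<s$ and $\tau$ is small, this gives $\varepsilon\ge c'\tau^{q+\beta}$.

The statements about the models follow from Section 2.3, because problem (3) with the constructed path belongs to $\mathcal P_p$. □

The activation in Theorem 3 is neither monotone nor continuous. For elementwise activations, both features are necessary for a gain in order.

**Theorem 5** *Let $q\in\{1,2\}$ and $p>q$. Consider model (2) from any starting point, with an elementwise activation $\phi$ that may depend on $\tau$.*

1) *If $\phi$ is monotone, the worst-case MSSRE on $\mathcal P_p$ is at least $c\tau^q$.*

2) *For every $\gamma>0$, there is $\tau_0>0$, independent of $\phi$, such that every continuous $\phi$ has worst-case MSSRE at least $\tau^{q+\gamma}$ on $\mathcal P_p$ when $\tau<\tau_0$.*

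*Proof* The coordinates decouple on (3), so take $n=1$. Use episodes (12) with $a_0\in[0,1]$ and all other $a_i=0$. Put $\delta=\eta\tau^p$ and $d=-\eta\tau^qa_0$. Then $d$ ranges over an interval $D_0$ of length $\eta\tau^q$. For $t_k\in[2,3]$,
$$e_{k+1}=e_k-\phi(e_k)+w_k,\qquad|w_k-d|\le2\delta.\tag{18}$$
Suppose that $|e_k|\le\varepsilon\le\tau^q$ throughout every such episode from the current state. As before, it suffices to bound $\varepsilon$ from below.

1) Fix $d$. Choose $\xi_{k+1}\in\{0,1\}$ successively so that $u_k:=|e_{k+1}-e_k|\ge\delta/2$. Then (18) gives $|\phi(e_k)-d|\le5u_k$.

Since $\delta/2\le u_k\le2\tau^q$, these numbers cannot double at each of the roughly $1/\tau$ steps in $[2,3]$. Hence $u_{k+1}\le2u_k$ for some $k$ with $t_k,t_{k+1}\in[2,3]$. Let $I_d$ be the interval with endpoints $e_k,e_{k+1}$. By monotonicity,
$$\phi(I_d)\subset U_d:=(d-11|I_d|,\ d+11|I_d|).$$
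The intervals $U_d$ cover $D_0$. Compactness and the finite Vitali covering lemma give a disjoint subfamily of total length at least $|D_0|/3$. The corresponding intervals $I_d$ are disjoint and lie in $[-\varepsilon,\varepsilon]$. Therefore $2\varepsilon\ge\eta\tau^q/66$.

2) Suppose that $\varepsilon=\tau^{q+\gamma}$, and let constants depend also on $\gamma$. For a closed interval $D\subset D_0$, let $X_k(D)$ be the set of values of $e_k$ over all $d\in D$ and all choices $\xi_j\in[0,1]$. By continuity, $X_k(D)$ is an interval. Varying $\xi_k$ alone shows that $|X_k(D)|\ge\delta$.

Put $J=\lceil2(p-q)/\gamma\rceil$ and $T=\lceil\tau^{-\gamma/2}\rceil$. Choose $k_0$ with $t_{k_0},t_{k_0+J}\in[2,3]$, and define
$$\Sigma_j(D)=\sum_{i=0}^{J-j}|X_{k_0+i}(D)|.$$
We construct intervals $D_j$, for $0\le j\le J$, such that
$$|D_j|=T^{-j}|D_0|,\qquad\Sigma_j(D_j)\le(2/T)^j\,2(J+1)\varepsilon.$$
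These conditions hold for $j=0$.

Given $D_j$ with $j<J$, divide it into $T$ equal closed parts. Let $k_0\le k<k_0+J-j$. If one value of $e_k$ is reached with both $d$ and $d'$ in $D_j$, then (18) gives
$$|d-d'|\le|X_{k+1}(D_j)|+4\delta\le5\Sigma_j(D_j)\le C\tau^\gamma|D_j|<|D_j|/T.$$
Thus each point belongs to $X_k(D')$ for at most two parts $D'$. It follows that $\sum_{D'}\Sigma_{j+1}(D')\le2\Sigma_j(D_j)$, so one of the parts can serve as $D_{j+1}$.

At $j=J$, we obtain $\eta\tau^p\le\Sigma_J(D_J)\le C\tau^{p+\gamma}$, which is false for small $\tau$. □

## 5 Comparison of residual orders

Theorems 2 and 4 together give
$$\inf_{\text{frozen-time models}}\ \sup_{f\in\mathcal P_p}\ \mathrm{MSSRE}=\Theta\big(\tau^{1+\beta_{p-1}}\big).$$
For $s\le5$, equation (5) has the solution
$$\beta_s=\frac23\Big(\frac12+\frac13+\dots+\frac1{s+1}\Big),$$
and $\beta_6=599/560$. The integrand in (5) lies between $1/(z+2)$ and $1/(z+1)$. Hence $\beta_s\to\infty$ and $\beta_s+\ln\beta_s=\ln s+o(1)$, so that
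$$\beta_s=\ln s-\ln\ln s+o(1).$$

**Table 1** Orders in $\tau$ of the worst-case MSSRE

| Model | $p=2$ | $p=3$ | $p=4$ | $p=5$ | $p=6$ | $p=7$ |
|---|---|---|---|---|---|---|
| NRI, best monotone or continuous elementwise activation | 1 | 1 | 1 | 1 | 1 | 1 |
| Best frozen-time model | 4/3 | 14/9 | 31/18 | 167/90 | 59/30 | 1159/560 |
| DTZD, best monotone or continuous elementwise activation | – | 2 | 2 | 2 | 2 | 2 |
| DTZD, best activation | – | 7/3 | 23/9† | 49/18† | 257/90† | 89/30† |

A dagger marks an order that cannot be exceeded on $\mathcal P_p$, but whose attainment is proved here only for constant Hessians. A dash marks a case outside our lower bounds. For NRI and DTZD on general problems, attainment requires a start near the solution path.

*Remark 1* Theorem 6 of [1] assumes that the static solver outputs $\mathbf x^*(t_k)$. Model (11) deliberately offsets that point, so there is no contradiction. For $p\ge7$, it has a higher order than DTZD with any of the linear, power-sigmoid or hyperbolic sine activations of [1], although it uses only the current sample.

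*Remark 2* The construction does not rely on infinite precision. Update errors of size $O(VN^{-s})$ can be absorbed into $w_k$ by enlarging $V$ by a constant factor. It does require $\tau$ and the smoothness bounds, and its constants grow rapidly with $s$. It also keeps a small oscillation on time-invariant problems. The results are asymptotic, and no numerical experiments are reported. When past solutions can be stored, extrapolation [6] is simpler and has the higher order $p$.

## 6 Conclusions

For strongly convex RTVNO with $p\ge2$ bounded derivatives of the gradient, the optimal MSSRE of deterministic translation-equivariant frozen-time models has been shown to be $\Theta(\tau^{1+\beta_{p-1}})$. The absence of time derivatives and stored history therefore reduces the attainable order from $p$ to about $\ln p$, but does not cap it at one.

A change of activation function alone raises the local order of NRI to $4/3$ for $p=2$, and that of DTZD to $7/3$ for $p=3$. Both orders are optimal, and no monotone or continuous elementwise activation gives any gain in order. It remains open whether the activated models (2) attain the bound of Theorem 4 for nonconstant Hessians when $p>q+1$.

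## References

1. Jin, L., Zhang, Y.: Continuous and discrete Zhang dynamics for real-time varying nonlinear optimization. Numer. Algor. **73**, 115–140 (2016)
2. Popkov, A.Y.: Gradient methods for nonstationary unconstrained optimization problems. Autom. Remote Control **66**(6), 883–891 (2005)
3. Madden, L., Becker, S., Dall'Anese, E.: Bounds for the tracking error of first-order online optimization methods. J. Optim. Theory Appl. **189**, 437–457 (2021)
4. Simonetto, A., Mokhtari, A., Koppel, A., Leus, G., Ribeiro, A.: A class of prediction-correction methods for time-varying convex optimization. IEEE Trans. Signal Process. **64**(17), 4576–4591 (2016)
5. Guo, D., et al.: Design and analysis of two discrete-time ZD algorithms for time-varying nonlinear minimization. Numer. Algor. **77**(1), 23–36 (2018)
6. Kamijima, T., Marumo, N., Takeda, A.: A simple yet highly accurate prediction-correction algorithm for time-varying optimization. arXiv:2504.05798 (2025)
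7. Bianchin, G., Van Scoy, B.: The internal model principle of time-varying optimization. arXiv:2407.08037 (2024)
8. Witsenhausen, H.S.: A counterexample in stochastic optimum control. SIAM J. Control **6**(1), 131–147 (1968)
9. Avestimehr, A.S., Diggavi, S.N., Tse, D.N.C.: Wireless network information flow: a deterministic approach. IEEE Trans. Inf. Theory **57**(4), 1872–1905 (2011)
10. Park, S.Y., Sahai, A.: It may be "easier to approximate" decentralized infinite-horizon LQG problems. In: Proceedings of IEEE Conference on Decision and Control (2012)
11. Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley, Hoboken (2006)
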